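# Survivable Lightpath Routing in IP-over-Optical Networks: size-independent connectivity conditions and a resampling algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an IP-over-optical network, each IP link is carried by a path of fibres, so one fibre failure may destroy many links. We consider the problem of choosing these paths so that the IP network stays connected after any $f$ fibre failures. There is no limit on the number of paths per fibre. The problem is NP-complete already for $f=1$. We prove that if the IP network is $30000f^2$-edge-connected ($5000$-edge-connected when $f=1$), then a solution exists if and only if no $f$ fibres separate two routers. A solution can then be found in expected polynomial time. The proof rests on a cut counting theorem in which the number of nodes does not appear. We also study capacities under single failures, for link capacities within a factor 4 of each other. To keep a fixed fraction, less than one half, of the capacity of every IP cut, logarithmic edge-connectivity is sufficient, and in the worst case necessary.

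**Keywords:** IP-over-optical network, survivability, lightpath routing, cut counting, effective resistance, local lemma.

## 1 Introduction

A link of an IP backbone is a lightpath, that is, a path of fibres in an optical network. Links that look independent in the IP layer may share a fibre and fail together. Each layer can therefore be well connected while the two-layer network is disconnected by a single failure. A basic question is how much connectivity in the two layers guarantees that they can be combined in a survivable way.

In [2], Borne, Gourdin, Klopfenstein and Mahjoub study the design and dimensioning of the IP layer when the lightpaths are given, continuing the uncapacitated study [3]. Their main inequalities require every IP cut to keep a link, or enough capacity, after each failure. They conclude by proposing to treat the two layers simultaneously. Here we let the lightpaths vary, and ask when such inequalities can be satisfied.

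In [15], Modiano and Narula-Tam show that deciding whether a survivable choice of lightpaths exists is NP-complete. Lee et al. [11] consider optical rings. Kurant and Thiran [9, 10] show that an IP subgraph which has been routed survivably can be contracted, and base a heuristic on this fact. Thulasiraman et al. [18] obtain survivability by adding IP links. Lee, Modiano and Lee [12] seek routings that maximize the number of fibre failures needed to disconnect the IP layer.

Two sufficient conditions for surviving $f$ failures follow from classical results. First, if both layers are $(2f+2)$-edge-connected, each has $f+1$ edge-disjoint spanning trees [17, 19], and the $i$-th IP tree can be routed in the $i$-th optical tree. This asks for twice the necessary optical connectivity, and it excludes rings. Second, if any two routers are joined by $f+1$ edge-disjoint optical paths, each link can choose one at random. By Karger's sampling theorem [7], this succeeds when the IP edge-connectivity is of order $f^2$ times the logarithm of the size of the instance. To our knowledge, no size-independent bound was known under the minimal optical hypothesis, even for one failure on a ring.

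We prove such a bound. A $30000f^2$-edge-connected IP network can be routed so as to survive $f$ failures over *every* optical network in which no $f$ fibres separate two routers (Theorem 5.2). The constant is far above the connectivity of operational networks, so the result is a structural one. We also show that it has no analogue for capacities: keeping a fixed fraction of every cut can require logarithmic connectivity (Theorems 6.1 and 6.2).

The main tool is Theorem 3.4. It states that every cut of a highly edge-connected graph contains a member of a family of large edge sets, and that this family is sparse enough for the Lovász local lemma. Its proof uses a subgraph of small effective resistance diameter, whose existence is due to Alev, Anari, Lau and Oveis Gharan [1], and a new bound on the number of minimal cuts of such a graph. The closest earlier bound is that of Easo, Severo and Tassion [5], who show that uniformly transient infinite graphs have at most exponentially many minimal cutsets of each size. We need a finite version with a base smaller than 2. By a different, determinantal argument, we obtain a base that tends to 1 as the resistances tend to 0.

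Section 2 states the problem and gives necessary conditions. Section 3 treats the cuts of the IP layer, and Section 4 the paths of the optical layer. Section 5 contains the algorithm and the main theorem. Capacities are discussed in Section 6 and open questions in Section 7. One technical proof is given in the Appendix.

## 2 The Survivable Lightpath Routing Problem

### 2.1 The problem

As in [2], let $G^1=(V^1,E^1)$ be the IP network and $G^2=(V^2,E^2)$ the optical network. Their edges are called *links* and *fibres*, respectively. We identify each router with its switch, so that $V^1\subseteq V^2$, and we let $n=|V^1|\ge2$.

A *routing* assigns to each link $\ell=uv$ a path $P_\ell$ of $G^2$ between $u$ and $v$. For $A\subseteq E^2$, let $F_A$ be the set of links whose paths meet $A$. We write $F_a$ for $F_{\{a\}}$. A routing is *$f$-survivable* if $G^1\setminus F_A$ is connected whenever $|A|\le f$. Equivalently,

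$$|\delta(W)\setminus F_A|\ge1\qquad\text{for every cut }\delta(W)\text{ of }G^1\text{ and every }A\subseteq E^2,\ |A|\le f. \tag{1}$$

For $f=1$, these are the design cut inequalities of [2] with a demand between every two routers. Here the links are the data and the sets $F_a$ are the unknowns.

### 2.2 Definitions and notation

Graphs may have parallel edges but no loops. Let $G=(V,E)$ be a graph. For $W\subseteq V$, let $G(W)$ be the induced subgraph, $E(W)$ its edge set and $\tau(W)$ its number of spanning trees. Let $\overline W=V\setminus W$. For $\emptyset\ne W\ne V$, the *cut* $\delta(W)$ is the set of edges between $W$ and $\overline W$.

A *bond* of a connected graph is a minimal cut, that is, a cut whose two sides induce connected subgraphs. Every cut is a disjoint union of bonds. A $2k$-edge-connected graph has $k$ edge-disjoint spanning trees [17, 19], and these can be found in polynomial time.

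Suppose that $G$ is connected. Let $L$ be its Laplacian matrix and $L_W$ the principal submatrix indexed by $W$. Let $R(u,v)$ be the effective resistance between $u$ and $v$ when every edge has resistance 1. We use three standard facts (see [14]).

- $\det L_{V\setminus\{v\}}=\tau(V)$ for every node $v$.
- The number of spanning forests with two components, one containing $u$ and the other $v$, is $R(u,v)\tau(V)$.
- $(h(u)-h(v))^2\le R(u,v)\,h^TLh$ for all $h\in\mathbb R^V$.

Throughout, $\rho$ denotes an integer with $\rho\ge12$. A connected graph with at least two nodes will be called *$\rho$-conducting* if $R(u,v)\le1/\rho$ for all pairs $u,v$. In such a graph, for $W\ne V$, $w\in W$ and $h\in\mathbb R^W$, extending $h$ by zero gives

$$\rho\,h(w)^2\le h^TL_Wh. \tag{2}$$

Taking $h=1$ shows that every cut has at least $\rho$ edges. Taking for $h$ the column $w$ of $L_W^{-1}$ gives

$$(L_W^{-1})_{ww}\le1/\rho. \tag{3}$$

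### 2.3 Necessary conditions

**Theorem 2.1** *An $f$-survivable routing exists only if*

1. *no set of at most $f$ fibres separates two routers in $G^2$,*
2. *$G^1$ is $(f+1)$-edge-connected.*

**Proof.** If $A$ separates routers $u$ and $v$, let $W$ be the set of routers in the component of $u$ in $G^2\setminus A$. Then $\delta(W)\subseteq F_A$. If a cut of $G^1$ has at most $f$ links, choosing one fibre on the path of each of them violates (1). □

These conditions are not sufficient, even if the IP connectivity is doubled.

**Theorem 2.2** *There is a simple 4-edge-connected IP network over an optical ring that has no 1-survivable routing.*

**Proof.** Take five disjoint copies $Q_1,\dots,Q_5$ of $K_5$, with indices modulo 5. Join $Q_i$ to $Q_{i+1}$ by two links $n_is_i$ and $e_iw_i$, with all twenty ends distinct. This graph is 4-edge-connected.

Divide the ring into four consecutive arcs, separated by four fibres. Put the routers $n_i$ on the first arc, the $e_i$ on the second, the $s_i$ on the third, and all other routers on the fourth. In any routing, the paths of $n_is_i$ and $e_iw_i$ share one of the four separating fibres. Two of the five indices give the same fibre, and its failure disconnects $G^1$. □

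## 3 Cuts of the IP layer

For an edge set $B$, let

$$x_B=\exp\left(-(2\ln\rho+13)\frac{|B|}{\rho}\right).$$

A family $\mathcal B$ of edge sets will be called *$\rho$-sparse* if all its members have at least $\rho$ edges and

$$\sum_{B\in\mathcal B:\ \ell\in B}x_B\le\rho^{-2}\qquad\text{for every edge }\ell. \tag{4}$$

### 3.1 Counting bonds

**Lemma 3.1** *Let $G=(V,E)$ be $\rho$-conducting, and let $\emptyset\ne W\ne V$ be such that $G(W)$ is connected. Set $\alpha=|\delta(W)|/\rho$. Then*

$$\det L_W\le\alpha\,\tau(W)\exp\big((\ln\rho+6)\alpha\big).$$

**Proof.** See the Appendix. □

**Theorem 3.2** *The bonds of a $\rho$-conducting graph form a $\rho$-sparse family.*

**Proof.** We have seen that every bond has at least $\rho$ edges. Fix an edge $uv$. Let $B=\delta(W)$ be a bond with $u\in W$ and $v\in\overline W$, and set $\alpha=|B|/\rho$. Fischer's inequality for positive definite matrices, Cramer's rule and (3) give

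$$\tau(V)=\det L_{V\setminus\{v\}}\le\det L_W\,\det L_{\overline W\setminus\{v\}}\le\frac1\rho\det L_W\,\det L_{\overline W}.$$

Apply Lemma 3.1 to $W$ and to $\overline W$. Since $\alpha^2\le\exp(\alpha)$, we obtain

$$x_B\le\frac{\tau(W)\,\tau(\overline W)}{\rho\,\tau(V)}.$$

The sum of $\tau(W)\tau(\overline W)$ over these bonds counts the two-component spanning forests that separate $u$ from $v$. It is thus $R(u,v)\tau(V)\le\tau(V)/\rho$, and (4) follows. □

In particular, an edge lies in at most $(C\rho)^{2\alpha}$ bonds of size at most $\alpha\rho$, where $C$ is an absolute constant. This has the form of the bound $n^{2\alpha}$ of Karger and Stein [8], with the number of nodes replaced by $C\rho$.

### 3.2 Conducting subgraphs

The next lemma is a form of a result of [1]. We give a proof, based like theirs on the level sets of a potential, to obtain an explicit constant.

**Lemma 3.3** *A graph $G=(V,E)$ with $|V|\ge2$ and $|E|\ge50\rho(|V|-1)$ has a $\rho$-conducting induced subgraph. One can be found in polynomial time.*

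**Proof.** Let $k=50\rho$. Call $U\subseteq V$ *dense* if $|U|\ge2$ and $|E(U)|\ge k(|U|-|U|^{2/3})$. The set $V$ is dense. Let $U$ be a minimal dense set and $N=|U|$. From now on we work in $G(U)$.

Every nonempty proper subset $S$ of $U$ satisfies

$$|E(S)|\le k\big(|S|-|S|^{2/3}\big). \tag{5}$$

If $j=|S|\le N/2$, then (5) for $S$ and for $U\setminus S$, together with concavity, gives

$$|\delta(S)|\ge k\big(j^{2/3}+(N-j)^{2/3}-N^{2/3}\big)\ge(2-2^{2/3})kj^{2/3}\ge\tfrac25kj^{2/3}. \tag{6}$$

In particular, $G(U)$ is connected.

Let $g$ be the potential of a unit current from $u$ to $v$. It is largest at $u$ and smallest at $v$, and $R(u,v)=g(u)-g(v)$. Let $\theta_0$ be a median of its values. To each edge $\ell$ associate the interval $I_\ell$ between the potentials of its ends, of length $|I_\ell|$. Define

$$\mu(\theta)=\sum_{\ell:\ |I_\ell|>0}\frac{|I_\ell\cap[\theta,\infty)|}{|I_\ell|}.$$

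This function is continuous and piecewise linear, and $\mu(g(u))=0$.

Consider $\theta\in(\theta_0,g(u))$ which is not a value of $g$. Let $S=\{w:g(w)>\theta\}$ and $\nu=|\delta(S)|$. Then $1\le|S|\le N/2$. The current through $\delta(S)$ is $\sum_{\ell\in\delta(S)}|I_\ell|=1$. By the Cauchy–Schwarz inequality,

$$-\mu'(\theta)=\sum_{\ell\in\delta(S)}\frac1{|I_\ell|}\ge\nu^2.$$

Write $\nu=\frac25kz$. By (6), $z\ge|S|^{2/3}\ge1$. The function $y^{3/2}-y$ increases for $y\ge1$, so (5) yields

$$\mu(\theta)\le|E(S)|+\nu\le k(z^{3/2}-z)+\tfrac25kz\le kz^{3/2}.$$

Hence $-\mu'\ge\frac4{25}k^2\max\{1,\mu/k\}^{4/3}$, and

$$g(u)-\theta_0\le\frac{25}{4k^2}\int_0^\infty\frac{d\mu}{\max\{1,\mu/k\}^{4/3}}=\frac{25}k.$$

By symmetry $\theta_0-g(v)\le25/k$. Thus $R(u,v)\le50/k=1/\rho$.

To find the subgraph, start with $U=V$. If $G(U)$ is disconnected, the derivation of (6) shows that a component or its complement is dense. If $R(u,v)>1/\rho$ for some pair, the argument above shows that a proper level set of $g$ or its complement is dense. In either case, replace $U$ by this smaller set and repeat. □

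### 3.3 A sparse family inside all cuts

**Theorem 3.4** *Let $G$ be a graph with $50\rho$ edge-disjoint spanning trees. There is a $\rho$-sparse family $\mathcal B$ such that every cut of $G$ contains a member of $\mathcal B$. Given the cut, such a member can be found in polynomial time.*

**Proof.** Let $H_1=G$. As long as $H_i$ has at least two nodes, take a $\rho$-conducting induced subgraph $C_i$ of $H_i$, and contract it to one node to obtain $H_{i+1}$. Lemma 3.3 applies at each step, because each of the $50\rho$ trees remains connected and spanning under contraction. The edge sets of the graphs $C_i$ partition that of $G$. Let $\mathcal B$ consist of the bonds of all the $C_i$. By Theorem 3.2, $\mathcal B$ is $\rho$-sparse.

Given a cut $\delta(W)$ of $G$, let $i$ be the first index such that $C_i$ has an edge in $\delta(W)$. No edge contracted earlier belongs to $\delta(W)$, so $\delta(W)$ is also a cut of $H_i$. Its intersection with the edge set of $C_i$ is a cut of $C_i$. Any minimal subset of it that disconnects $C_i$ belongs to $\mathcal B$. □

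We use the local lemma in the form of Moser and Tardos [16]. Consider finitely many events, each determined by some of a finite set of independent variables. Suppose that each event $X$ has a number $x(X)\in(0,1)$ with
$$\Pr(X)\le x(X)\prod_Y(1-x(Y)),$$
where $Y$ ranges over the other events that share a variable with $X$. While some event occurs, choose any such event and redraw its variables. Then the expected number of redrawings is at most $\sum_Xx(X)/(1-x(X))$.

**Lemma 3.5** *Let $\mathcal B$ be a $\rho$-sparse family of subsets of $E$. Give the edges independent random labels. For $B\in\mathcal B$, let $X_B$ be an event determined by the labels of $B$, with*

$$\Pr(X_B)\le\exp\left(-(2\ln\rho+14)\frac{|B|}\rho\right). \tag{7}$$

*Then some labelling avoids all the $X_B$, and the procedure above makes at most $|E|$ redrawings in expectation.*

**Proof.** By (4), $x_B\le1/2$, and so $1-x_B\ge\exp(-2x_B)$. Using (4) again,

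$$\prod_{B'\in\mathcal B:\ B'\cap B\ne\emptyset}(1-x_{B'})\ge\exp(-2|B|/\rho^2)\ge\exp(-|B|/\rho).$$

Thus (7) implies the condition of [16] with $x(X_B)=x_B$. Moreover, $\sum_Bx_B/(1-x_B)\le2|E|/\rho^2\le|E|$. □

## 4 Paths in the optical layer

### 4.1 Two candidate paths for each link

We shall let each link choose between two edge-disjoint paths. These pairs cannot be arbitrary. Consider $s$ parallel links over a chain of $2^s$ pairs of parallel fibres. The candidate paths can be arranged so that, for each of the $2^s$ choices, some fibre lies on all the chosen paths. To avoid this, we use the independent trees of Itai and Rodeh [6].

**Lemma 4.1** *Let $G=(V,E)$ be 2-edge-connected and $r\in V$. There are spanning trees $T^+,T^-$ and a map $\pi:V\cup E\to\mathbb R$ with the following properties, for every node $v$.*

1. *Along the path $P_v^+$ from $v$ to $r$ in $T^+$, the values of the edges increase and are greater than $\pi(v)$.*
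2. *Along the path $P_v^-$ from $v$ to $r$ in $T^-$, the values of the edges decrease and are less than $\pi(v)$.*

**Proof.** Build $G$ from the node $r$ by adding ears, which may be closed. Start with $\pi(r)=0$, and keep all values distinct. Let $v_0,a_1,v_1,\dots,a_p,v_p$ be the next ear, oriented so that $\pi(v_0)\le\pi(v_p)$.

Take an open interval $J$ around $\pi(v_0)$ that contains no value of an earlier edge. Give $a_1,v_1,\dots,v_{p-1},a_p$ increasing values in $J$. Add $a_2,\dots,a_p$ to $T^+$ and $a_1,\dots,a_{p-1}$ to $T^-$. The edges of $P^+_{v_p}$ have values above $J$, and those of $P^-_{v_0}$ have values below $J$. Hence both properties hold for the new nodes. □

**Theorem 4.2** *Suppose that $G^2$ is 2-edge-connected. One can find in polynomial time, for each link $\ell$, a set $Z_\ell\subseteq E^2$ and two paths between the ends of $\ell$, such that*

1. *one path is contained in $Z_\ell$ and the other is disjoint from $Z_\ell$,*
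2. *for every set $B$ of $s$ links, there are at most $2(s+1)^2$ distinct sets $B_a=\{\ell\in B:a\in Z_\ell\}$, $a\in E^2$.*

**Proof.** Apply Lemma 4.1 to $G^2$. Let $\ell=uv$ with $\pi(u)\le\pi(v)$. We distinguish two types of links.

*Type I: $P_u^+$ and $P_v^-$ have a common fibre $b$.* Then $\pi(u)<\pi(b)<\pi(v)$. Let $Z_\ell=\{a:\pi(u)<\pi(a)<\pi(v)\}$. The initial parts of $P_u^+$ and $P_v^-$, up to and including $b$, lie in $Z_\ell$ and together connect $u$ to $v$. The set $P_u^-\cup P_v^+$ also connects $u$ to $v$, and it avoids $Z_\ell$.

*Type II: they have no common fibre.* Let $Z_\ell=P_u^+\cup P_v^+$, which connects $u$ to $v$. By Lemma 4.1, $P_u^-$ avoids $Z_\ell$, and $P_v^-$ avoids $P_v^+$. So $P_u^-\cup P_v^-$ avoids $Z_\ell$ and connects $u$ to $v$.

Suppose that $B$ has $s_1$ links of type I and $s_2$ of type II. The type I part of $B_a$ is determined by the position of $\pi(a)$ among at most $2s_1$ node values. This leaves at most $2s_1+1$ possibilities.

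The type II part is determined by the set of ends $w$ of these links such that $a\in P_w^+$. As $a$ varies, these sets form a laminar family on at most $2s_2$ nodes. This leaves at most $4s_2+1$ possibilities. Finally, $(2s_1+1)(4s_2+1)\le2(s+1)^2$. □

The two paths will be called the *inner* and the *outer* path of $\ell$. We say that the choice made by $\ell\in B$ *agrees* with $B_a$ if it is the inner path and $\ell\in B_a$, or the outer path and $\ell\notin B_a$. A link of $B$ can belong to $F_a$ only if its choice agrees with $B_a$.

### 4.2 From several failures to one

Given a spanning tree $T$, an edge $uv\notin T$ *covers* the edges of the path of $T$ between $u$ and $v$.

**Lemma 4.3** *Suppose that every edge of a spanning tree $T$ is covered by at least $q$ non-tree edges. Then the non-tree edges can be coloured with $2q-1$ colours so that every edge of $T$ is covered by at least $q$ different colours.*

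**Proof.** Root $T$, and call *apex* of a non-tree edge the lowest common ancestor of its ends. Colour the non-tree edges in order of nondecreasing depth of apex.

Let $uv$ be the current edge and $z$ its apex. An earlier edge that covers an edge $a$ of the path from $u$ to $z$ has its apex at or above $z$. It therefore covers all the edges between $a$ and $z$. Hence the sets of colours already covering the edges of this path form a chain. The members of this chain with fewer than $q$ colours contain at most $q-1$ colours altogether. The same holds for the path from $v$ to $z$.

Give $uv$ a colour different from these at most $2q-2$ colours. Then every tree edge covered by $uv$ that has fewer than $q$ colours gains a new one. The lemma follows. □

The next proof starts from a count of the failures in a tree packing. A related count, for arborescences, is used for failover routing in [4].

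**Theorem 4.4** *Let $f\ge1$ and let $G$ be $(2f+2)$-edge-connected. One can find in polynomial time $(f+1)(4f-1)$ connected spanning subgraphs of $G$ with the following property. For every set $A$ of at most $2f$ edges, one of these subgraphs either contains no edge of $A$, or contains exactly one, which is not a bridge of the subgraph.*

**Proof.** Take edge-disjoint spanning trees $T_1,\dots,T_{f+1}$. Each edge of $T_i$ is covered by at least $2f+1$ edges outside $T_i$. Apply Lemma 4.3 to $T_i$ with $q=2f$, and let $M_{i,1},\dots,M_{i,4f-1}$ be the colour classes. The subgraphs are the $T_i\cup M_{i,j}$.

Some $T_i$ contains at most one edge of $A$. If it contains none, choose a class $M_{i,j}$ disjoint from $A$. This is possible because $4f-1>2f$.

If it contains one edge $a$, then $A\setminus\{a\}$ meets at most $2f-1$ classes, while at least $2f$ classes cover $a$. Choose a class $M_{i,j}$ that covers $a$ and is disjoint from $A$. Then $a$ lies on a cycle of $T_i\cup M_{i,j}$. □

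## 5 Sufficient conditions and the resampling algorithm

For a 2-edge-connected optical network and single failures, we use the following procedure.

**Algorithm 1**

1. Compute the graphs $C_i$ that define the family $\mathcal B$ of Theorem 3.4 for $G^1$, with $\rho=50$.
2. Compute the paths of Theorem 4.2. Let each link choose its inner or outer path, independently and with probability $1/2$.
3. While $G^1\setminus F_a$ is disconnected for some fibre $a$, let $W$ be the node set of a component. Find $B\in\mathcal B$ with $B\subseteq\delta(W)$, and redraw the choices of the links of $B$.

**Theorem 5.1** *Suppose that $G^2$ is connected and that $G^1$ has $2500$ edge-disjoint spanning trees. One can find, in expected polynomial time, a routing such that $G^1\setminus F_a$ is connected for every fibre $a$ that is not a bridge of $G^2$.*

**Proof.** Duplicate the bridges of $G^2$. A path of the new graph gives a path of $G^2$ with the same non-bridge fibres. So we may suppose that $G^2$ is 2-edge-connected, and run Algorithm 1.

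For $B\in\mathcal B$, let $X_B$ be the event that $B\subseteq F_a$ for some fibre $a$. Let $s=|B|\ge50$. If $X_B$ occurs, all the choices in $B$ agree with one of the sets $B_a$. By Theorem 4.2,

$$\Pr(X_B)\le2(s+1)^2\,2^{-s}.$$

For $s\ge50$ we have $\ln(2(s+1)^2)<0.18s$. Also $(2\ln50+14)/50<0.44$, and $0.18+0.44<\ln2$. Hence (7) holds.

Each iteration of Step 3 redraws the variables of an event $X_B$ that occurs. By Lemma 3.5, the expected number of iterations is at most $|E^1|$. Each takes polynomial time, and the final routing has the required property. □

We can now prove the main result.

**Theorem 5.2** *Let $f\ge1$. Suppose that $G^1$ is $30000f^2$-edge-connected, or that $f=1$ and $G^1$ is $5000$-edge-connected. Then an $f$-survivable routing exists if and only if no set of at most $f$ fibres separates two routers. When it exists, one can be found in expected polynomial time.*

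**Proof.** Necessity is given by Theorem 2.1. For sufficiency, we may suppose that $G^2$ is connected.

If $f=1$, no bridge of $G^2$ separates two routers, so no path between routers uses a bridge. Since $G^1$ has $2500$ edge-disjoint spanning trees, Theorem 5.1 gives the result.

Let $f\ge2$. We use Lovász's splitting theorem [13]. In a graph with even degrees, the edges at any node $z$ can be paired, and each pair $uz,zv$ replaced by an edge $uv$, without changing the edge-connectivity between any two other nodes. The pairs can be found one at a time by maximum flow computations.

Duplicate every fibre of $G^2$. Apply the splitting theorem in turn at each switch that has no router, discarding loops. We obtain a $(2f+2)$-edge-connected graph $G'$ on $V^1$. Each edge of $G'$ stands for a walk of $G^2$, and each fibre occurs in at most two of these walks.

Let $N=(f+1)(4f-1)$, and let $G'_1,\dots,G'_N$ be the subgraphs of $G'$ given by Theorem 4.4. The graph $G^1$ has $15000f^2$ edge-disjoint spanning trees, and $N\le6f^2$. So its links can be partitioned into spanning subgraphs $H_1,\dots,H_N$, each having $2500$ edge-disjoint spanning trees. Route $H_j$ over $G'_j$ by Theorem 5.1. For each link, replace the edges of its path by their walks, and extract a path of $G^2$ from the result.

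Let $A$ be a set of at most $f$ fibres, and $A'$ the set of edges of $G'$ whose walks meet $A$. Then $|A'|\le2f$. Some $G'_j$ contains no edge of $A'$, or just one, which is not a bridge of $G'_j$. In both cases, the links of $H_j$ whose paths avoid $A'$ form a connected spanning subgraph of $G^1$. None of them belongs to $F_A$. □

**Corollary 5.3** *Let $q\ge1$ be an integer. Suppose that $G^1$ is $30000f^2q$-edge-connected and that no set of at most $f$ fibres separates two routers. Then there is a routing for which $G^1\setminus F_A$ has $q$ edge-disjoint spanning trees whenever $|A|\le f$.*

**Proof.** The proof of Theorem 5.2 only needs $15000f^2$ edge-disjoint spanning trees in the IP layer. Apply it to $q$ disjoint groups of trees. □

## 6 Capacities

In [2], a link carries 2.5 or 10 Gbit/s, that is, 1 or 4 units. More generally, give each link a capacity $c_\ell\in[1,4]$, and write $c(B)=\sum_{\ell\in B}c_\ell$. We say that a routing *retains the fraction $\beta$* if

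$$c(\delta(W)\setminus F_a)\ge\beta\,c(\delta(W))\qquad\text{for every cut }\delta(W)\text{ of }G^1\text{ and every fibre }a. \tag{8}$$

Let $D_W$ be the rounded demand across $\delta(W)$, as defined in [2]. If (8) holds and $c(\delta(W))\ge D_W/\beta$ for all $W$, then the capacity demand cut inequalities (33) of [2] are satisfied.

If some router has a switch of degree two, no routing retains more than $1/2$. We first show that constant edge-connectivity does not guarantee any positive fraction.

**Theorem 6.1** *For all integers $k,h\ge1$, there is a simple $k$-edge-connected IP network with unit capacities and $(2^h+1)(k+h)$ routers, over an optical ring, for which no routing retains more than $k/(k+h)$.*

**Proof.** Take cliques $Q_1,\dots,Q_{2^h+1}$ of size $k+h$, and join consecutive cliques by a matching of size $k$. This graph is $k$-edge-connected.

Split $\{1,\dots,2^h\}$ repeatedly into halves, and let $\mathcal I$ be the family of the resulting intervals that have at least two elements. For $I=\{i,\dots,j\}\in\mathcal I$, add a link $\ell_I$ from a router $p_I\in Q_i$ to a router of $Q_{j+1}$. At most $h$ intervals start at a given index. We can therefore choose the ends so that $p_I$ is an end of no other added link.

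Let $m(I)$ be the last element of the left half of $I$. The map $m$ is a bijection from $\mathcal I$ to $\{1,\dots,2^h-1\}$. Let $a_1,\dots,a_{2^h}$ be consecutive fibres of the ring, and place $p_I$ at the switch between $a_{m(I)}$ and $a_{m(I)+1}$. Place the other routers at the other switches.

Consider any routing. The path of $\ell_I$ contains all of $a_1,\dots,a_{m(I)}$, or all of $a_{m(I)+1},\dots,a_{2^h}$. So there is a half of $I$ such that this path contains $a_i$ for every $i$ in that half. Start from $\{1,\dots,2^h\}$ and pass repeatedly to such a half, until one index $i$ remains.

Then $\ell_I\in F_{a_i}$ for all the $h$ intervals $I\in\mathcal I$ that contain $i$. The cut $\delta(Q_1\cup\dots\cup Q_i)$ consists of these $h$ links and $k$ matching links. At most $k$ of its $k+h$ links survive the failure of $a_i$. □

For fixed $\beta>0$, take $h=\lceil k/\beta\rceil$. Then $n=2^{O(k)}$ and no routing retains $\beta$. Thus a guarantee based on edge-connectivity alone requires $\Omega(\log n)$. The next theorem shows that this order is right. It also shows that a constant suffices if edge-connectivity is replaced by a resistance condition.

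**Theorem 6.2** *For every $\varepsilon\in(0,1/2)$, there is a constant $\rho$ with the following property. Suppose that the routers lie in a 2-edge-connected subgraph of $G^2$, that all capacities lie in $[1,4]$, and that*

1. *$G^1$ is $\rho$-conducting, or*
2. *the edge-connectivity of $G^1$ is at least $\rho\ln n$.*

*Then some routing retains the fraction $1/2-\varepsilon$.*

**Proof.** Apply Theorem 4.2 in the 2-edge-connected subgraph, and let each link choose one of its two paths uniformly and independently. For a set $B$ of $s$ links, let $X_B$ be the event that $c(B\cap F_a)>(1/2+\varepsilon)c(B)$ for some fibre $a$.

For a fixed set $B_a$, the choices agree with $B_a$ independently, each with probability $1/2$. Moreover, $c(B)^2/\sum_{\ell\in B}c_\ell^2\ge s/4$. Hoeffding's inequality and Theorem 4.2 give

$$\Pr(X_B)\le2(s+1)^2\exp(-\varepsilon^2s/2).$$

Choose $\rho\ge24/\varepsilon^2$ so large that the right-hand side is at most $\exp(-\varepsilon^2s/4)$ for all $s\ge\rho/2$, and that $(2\ln\rho+14)/\rho\le\varepsilon^2/4$.

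In case 1, Theorem 3.2 and Lemma 3.5 give a routing that avoids $X_B$ for every bond $B$. Every cut is a disjoint union of bonds, so (8) holds with $\beta=1/2-\varepsilon$.

In case 2, we argue as in [7]. Let $k$ be the edge-connectivity of $G^1$. For each integer $j\ge1$, at most $n^{2(j+1)}\le n^{4j}$ cuts have size at most $(j+1)k$ [8]. A cut $B$ of size at least $jk$ has $\Pr(X_B)\le n^{-6j}$. Hence the probability that $X_B$ occurs for some cut is at most $\sum_{j\ge1}n^{-2j}\le1/3$. □

## 7 Concluding remarks

We have shown that, for an IP network of edge-connectivity at least $30000f^2$, the only obstruction to surviving $f$ fibre failures is a small optical cut between two routers. For single failures, we have also separated the two kinds of cut requirements studied in [2]. Constant connectivity keeps a link in every cut, whereas keeping a fixed share of every cut can require logarithmic connectivity.

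Our bounds are not known to be tight. The smallest edge-connectivity that suffices in Theorem 5.2 lies between $5$ and $5000$ for $f=1$, and between $f+1$ and $30000f^2$ in general. It would be interesting to know whether it is linear in $f$. We have not treated failures of switches and routers, nor limits on the length of the lightpaths or on the number of wavelengths per fibre.

## Appendix: Proof of Lemma 3.1

**Proof.** Let $s=|\delta(W)|$. For $v\in W$, let $d_v$ be the number of edges of $\delta(W)$ incident with $v$, so that $\sum_vd_v=s$. Let $D$ be the diagonal matrix of the $d_v$, and $L^0$ the Laplacian of $G(W)$. For $0<t\le1$, the matrix $M_t=L^0+tD$ is positive definite, and $M_1=L_W$. We have

$$\frac{d}{dt}\ln\det M_t=\sum_{w\in W}d_w\,(M_t^{-1})_{ww}. \tag{9}$$

Since $M_t-tL_W$ is positive semidefinite, (3) gives

$$(M_t^{-1})_{ww}\le\frac1{\rho t}. \tag{10}$$

For small $t$ we need a better bound, which uses the connectivity of $G(W)$. We shall show that

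$$(M_t^{-1})_{ww}\le\frac1{ts}+\frac3{\sqrt{\rho t}}\qquad\text{for }0<t\le1/\rho. \tag{11}$$

Fix $w$ and $t$, and let $g$ be the column $w$ of $M_t^{-1}$. Summing the entries of $M_tg$ over a set $S\subseteq W$ gives

$$\sum_{uv\in E(W):\ u\in S,\ v\notin S}\big(g(u)-g(v)\big)+t\sum_{u\in S}d_ug(u)=\begin{cases}1&\text{if }w\in S,\\0&\text{otherwise.}\end{cases} \tag{12}$$

If the set $S=\{u:g(u)<0\}$ were nonempty, the left-hand side would be negative, because $G(W)$ is connected and $s>0$. So $g\ge0$.

Let $m$ be the minimum of $g$. Taking $S=W$ gives $\sum_ud_ug(u)=1/t$, and hence

$$m\le\frac1{ts},\qquad\sum_{u\in W}d_u\big(g(u)-m\big)\le\frac1t. \tag{13}$$

Taking $S=\{u:g(u)>\theta\}$ gives, for every real $\theta$,

$$\sum_{uv\in E(W):\ g(v)\le\theta<g(u)}\big(g(u)-g(v)\big)\le1. \tag{14}$$

In particular, $g$ changes by at most 1 along each edge of $G(W)$.

We next show that many edges of $\delta(W)$ are attached near each value of $g$. Let $z\in W$, and let $J_z$ be the open interval of length 1 centred at $g(z)$. Define

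$$h(u)=\max\left\{0,\ \tfrac12-|g(u)-g(z)|\right\},\qquad u\in W.$$

For an edge $uv$ of $G(W)$ with $g(u)\ge g(v)$, the difference $|h(u)-h(v)|$ is at most the length of $J_z\cap[g(v),g(u)]$. Therefore

$$\big(h(u)-h(v)\big)^2\le\big(g(u)-g(v)\big)\,\big|J_z\cap[g(v),g(u)]\big|.$$

Summing over the edges and integrating (14) over $J_z$, we get $h^TL^0h\le1$. Now $h(z)=1/2$, so (2) gives $\rho/4\le1+h^TDh$. Since $h\le1/2$ and $h(u)=0$ unless $g(u)\in J_z$, it follows that

$$\sum_{u:\ g(u)\in J_z}d_u\ge\rho-4. \tag{15}$$

Let $b=g(w)-m$. For each integer $i$ with $0\le2i\le b$, there is a node $z_i$ with

$$g(w)-2i\le g(z_i)\le g(w)-2i+1.$$

Indeed, take $z_0=w$, and find the others on a path of $G(W)$ from $w$ to a node of value $m$, along which $g$ changes by at most 1 at each step. The intervals $J_{z_i}$ are pairwise disjoint, and $g(u)-m\ge b-\frac12-2i$ whenever $g(u)\in J_{z_i}$. If $b>1/2$, then (13) and (15) give

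$$\frac1t\ge(\rho-4)\sum_{i\ge0}\max\left\{0,\ b-\tfrac12-2i\right\}\ge(\rho-4)\frac{(b-\frac12)^2}4.$$

So in all cases

$$b\le\frac12+\frac2{\sqrt{(\rho-4)t}}\le\frac3{\sqrt{\rho t}},$$

where we used $\rho t\le1$ and $\rho\ge12$. As $(M_t^{-1})_{ww}=g(w)=m+b$, this and (13) prove (11).

Finally, let $0<\eta<1/\rho$. Integrate (9), using (11) on $[\eta,1/\rho]$ and (10) on $[1/\rho,1]$. We obtain

$$\ln\det L_W-\ln\det M_\eta\le\ln\frac1{\rho\eta}+\frac{6s}\rho+\frac s\rho\ln\rho.$$

By the matrix-tree theorem, $\det M_\eta=\eta s\,\tau(W)+O(\eta^2)$ as $\eta\to0$. Passing to the limit gives

$$\det L_W\le\frac s\rho\,\tau(W)\exp\left((\ln\rho+6)\frac s\rho\right).\qquad□$$
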